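# A short proof of delay induced Hopf bifurcation in a dual model of Internet congestion control

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper treats the fair dual congestion control model with communication delay, for a $C^3$ demand function with negative slope at a positive equilibrium. We give a short proof of the results of Ding, Zhu, Luo and Liu on the Hopf bifurcation at the critical delay and on its direction, stability and period. One application of the implicit function theorem produces the periodic solutions, three Fourier coefficients give the direction and the period, and one differentiation along the branch gives the stability. No Hopf bifurcation theorem, center manifold or normal form is used. The closed formulas originally given for the three bifurcation coefficients are incorrect, and the theorem is proved with their correct values.

## 1. Introduction

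In the framework of Kelly, Maulloo and Tan [1], a network controls congestion by attaching prices to its links. A dual algorithm raises the price of a link while demand exceeds capacity and lowers it otherwise. The demand is observed only after a communication delay, and a long delay makes the price oscillate.

The onset of these oscillations has been studied in several ways. In [2], Raina analyzed dual algorithms by the center manifold method of [3]. In [4], Ding, Zhu, Luo and Liu took the delay as the parameter of the fair dual model. They obtained periodic solutions from the Hopf theorem, and then carried out one formal expansion for the solutions and another for their Floquet exponent.

A logarithmic substitution, familiar from Wright's equation [5], brings the model to the form $\dot y(t)=-\mu g(y(t-1))$. For this equation the criterion for the direction of the first bifurcation is known from Stech [6] and Smith [7]. The shortest derivation we know is that of Balázs and Röst [8], which also covers the later bifurcations and gives estimates of the period.

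However, that derivation evaluates the general formula of Faria and Magalhães [9], so it rests on center manifolds and normal forms for functional differential equations. Here we prove existence, direction, period and stability directly, and the whole nonlinear calculation takes a few lines. Two features of the model make this possible. The critical period is four delays, long enough for the solution map to be twice differentiable in time, so we can argue as for an ordinary differential equation. Also, in the logarithmic variable the first Fourier mode gives a single complex identity whose modulus and argument determine the frequency and the delay.

The individual ideas are classical. Scaling by the amplitude and solving the periodicity condition is Hopf's method [10]. The Fourier calculation is harmonic balance [11], which van den Berg and Jaquette [12] use in a rigorous form for Wright's equation. Differentiation along the branch is the exchange of stability argument; see Crandall and Rabinowitz [13]. Our contribution is to combine them into a short and complete proof.

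One correction to [4] is necessary. Its Theorem 2 concerns the second-order coefficients $\tau_2,\omega_2,\eta_2$ of the delay, the frequency and the Floquet exponent. We prove all its assertions for these coefficients. If the closed formulas [4, Eqs. (19), (33)] are substituted for them, the theorem is false, and we give an example in which all three formulas have the wrong sign.

Section 2 establishes the bifurcation, Section 3 computes the delay and frequency along the branch, and Section 4 determines the stability. Sections 5 and 6 contain examples and conclusions.

## 2. Hopf bifurcation analysis

The fair dual model is

$$\dot p(t)=k\,p(t)\big(f(p(t-\tau))-c\big), \tag{1}$$

with price $p$, demand function $f$, capacity $c$ and gain $k>0$. Throughout we assume

**(H)** $f$ is $C^3$ near a point $p^*>0$, with $f(p^*)=c$ and $f'(p^*)<0$.

Put $a=-kp^*f'(p^*)>0$. In the notation of [4], $a=-b_2$, and $b_2<0$ is required there as well.

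Besides the implicit function theorem and the Riesz theory of compact operators, we use two general facts.

* *Linearized stability* for smooth autonomous retarded equations [14, 15]. An equilibrium is asymptotically stable if all characteristic roots have negative real part, and unstable if one has positive real part. For a periodic orbit, suppose that $1$ is an algebraically simple eigenvalue of the monodromy operator and the only one on the unit circle. The orbit is then orbitally asymptotically stable if all other eigenvalues lie inside the circle, and unstable otherwise.
* *Continuity of spectral projections* [16, Ch. IV, §3]. A circle that avoids the spectrum of a bounded operator avoids that of all nearby operators. The associated spectral projections vary continuously in norm and have constant rank.

We first simplify the equation. The variable $y=p^*\ln(p/p^*)$ satisfies

$$\dot y(t)=-a\,g(y(t-\tau)),\qquad g(y)=\frac{f(p^*e^{y/p^*})-c}{f'(p^*)}=y+\beta y^2+\gamma y^3+o(y^3), \tag{2}$$

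where, with all derivatives taken at $p^*$,

$$\beta=\frac1{2p^*}+\frac{f''}{2f'},\qquad \gamma=\frac1{6p^{*2}}+\frac{f''}{2p^*f'}+\frac{f'''}{6f'}. \tag{3}$$

All our statements are local, so we may take $g\in C^3(\mathbb R)$. For $\tau>0$, setting $\mu=a\tau$ and $y(\tau t)=\varepsilon v(t)$ gives

$$\dot v(t)=-\mu\,h(\varepsilon,v(t-1)),\qquad h(\varepsilon,v)=\frac{g(\varepsilon v)}{\varepsilon}=v\int_0^1g'(\sigma\varepsilon v)\,d\sigma. \tag{4}$$

The integral also defines $h(0,v)=v$. Both $h$ and $h_v=g'(\varepsilon v)$ are $C^2$ on $\mathbb R^2$. The phase space is $X=C([-1,0],\mathbb R)$, and we write $v_t(\theta)=v(t+\theta)$.

For $\varepsilon=0$, equation (4) is the linearization at the equilibrium, with characteristic equation

$$\lambda+\mu e^{-\lambda}=0. \tag{5}$$

Let $0<\mu\le\pi/2$, and let $\lambda$ be a root with $\operatorname{Re}\lambda\ge0$. Then $|\lambda|\le\mu\le\pi/2$, so

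$$\operatorname{Re}\lambda=-\mu e^{-\operatorname{Re}\lambda}\cos(\operatorname{Im}\lambda)\le0.$$

Both sides therefore vanish, which forces $\mu=\pi/2$ and $\lambda=\pm i\pi/2$. The root $i\pi/2$ is simple and continues to a smooth root $\lambda(\mu)$, with

$$d:=\lambda'(\pi/2)=\frac{i}{1+i\pi/2},\qquad \operatorname{Re}d=\frac{2\pi}{4+\pi^2}>0. \tag{6}$$

Thus the equilibrium is asymptotically stable for $0<\mu<\pi/2$ and unstable for $\mu$ slightly above $\pi/2$. For $\tau=0$, stability is immediate from (2).

Next let $M$ be the time-4 map of the linear equation at $\mu=\pi/2$. We claim that there is a splitting into closed invariant subspaces

$$X=E\oplus Q,\qquad E=\{\operatorname{Re}(ze^{i\pi\theta/2}):z\in\mathbb C\}, \tag{7}$$

such that $M=I$ on $E$ and $M|_Q$ has spectral radius less than $1$. Indeed, $M=S^4$, where the time-1 map

$$(S\phi)(\theta)=\phi(0)-\frac\pi2\int_{-1}^{\theta}\phi(r)\,dr$$

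is compact. If $S\phi=z\phi$ with $z\ne0$ and $\phi\ne0$, then $z\phi'=-\frac\pi2\phi$ and $z\phi(-1)=\phi(0)$. Hence $\phi$ is a multiple of $e^{\lambda\theta}$, where $z=e^\lambda$ and $\lambda$ solves (5). So the spectrum of $S$ lies in the open unit disc, apart from $\pm i$.

These two eigenvalues are algebraically simple. Differentiating $(S-i)\chi=e^{i\pi\theta/2}$ would give $\chi=(A-\pi\theta/2)e^{i\pi\theta/2}$ for a constant $A$, and the equation at $\theta=-1$ would then read $-\pi/2=-i$. The Riesz decomposition of $S$ now gives (7).

Write the $E$-component of $\phi\in X$ as $\operatorname{Re}(\ell(\phi)e^{i\pi\theta/2})$. Then $\ell:X\to\mathbb C$ is bounded and real-linear, $\ker\ell=Q$, and $\ell M=\ell$.

We now construct the periodic solutions. Let $\Phi(T,\phi,\mu,\varepsilon)=v_T$, where $v$ solves (4) with $v_0=\phi$. This map is $C^2$ for $3<T<5$. To see this, note that $v$ is obtained on $[-1,5]$ by five successive integrations of (4), so it is a $C^2$ function of $(\phi,\mu,\varepsilon)$ with values in $C[-1,5]$. By (4) and

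$$\ddot v(t)=\mu^2h_v(\varepsilon,v(t-1))\,h(\varepsilon,v(t-2)),\qquad 2\le t\le 5,$$

it is also a $C^2$ function with values in $C^2[2,5]$. Finally, the map $(T,v)\mapsto v_T$, which is linear in $v$ with $T$-derivatives $\dot v_T$ and $\ddot v_T$, is $C^2$ from $(3,5)\times C^2[2,5]$ to $X$.

Put $\phi_0(\theta)=\cos(\pi\theta/2)$. At the point $(4,\phi_0,\pi/2,0)$ we have $\Phi=\phi_0$, and the partial derivatives satisfy

$$\Phi_\phi=M,\qquad \ell(\Phi_T)=\frac{i\pi}2,\qquad \ell(\Phi_\mu)=4d. \tag{8}$$

The first two relations are immediate. For the third, differentiate

$$\Phi\big(4,\operatorname{Re}e^{\lambda(\mu)\theta},\mu,0\big)=\operatorname{Re}\big(e^{4\lambda(\mu)}e^{\lambda(\mu)\theta}\big)$$

at $\mu=\pi/2$ and apply $\ell$. The terms containing $\partial_\mu e^{\lambda(\mu)\theta}$ cancel because $\ell M=\ell$.

Consider the periodicity condition

$$\Phi(T,\phi,\mu,\varepsilon)-\phi=0,\qquad \phi\in\phi_0+Q. \tag{9}$$

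Its derivative in $(T,\mu,\phi)$ at the above point is block triangular with respect to (7). It is invertible, because $i\pi/2$ and $4d$ are independent over $\mathbb R$ by (6), and $M-I$ is invertible on $Q$. The implicit function theorem gives a locally unique $C^2$ solution $T(\varepsilon),\mu(\varepsilon),\phi(\varepsilon)$. The corresponding solution $v$ of (4) is $T(\varepsilon)$-periodic, and

$$V(s):=v\big(T(\varepsilon)s/2\pi\big)=\cos s+O(\varepsilon) \tag{10}$$

uniformly in $s$. The first Fourier coefficient of $V$ is nonzero, so $T(\varepsilon)$ is the minimal period. In the original time, the delay is $\tau=\mu/a$ and the frequency is $\omega=2\pi/(T\tau)$.

It remains to check that no nearby periodic solution is missed. Take nonzero periodic solutions $v^j$ of (4) with $\max|v^j|=1$, amplitudes $\varepsilon_j\to0^+$, parameters $\mu_j\to\pi/2$ and periods $T_j\to4$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a 4-periodic solution of the linear equation with maximum modulus $1$. By (7), after a time shift this limit is $\cos(\pi t/2)$.

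Then $\ell(v^j_t)\to e^{i\pi t/2}$ locally uniformly. The intermediate value theorem gives $t_j\to0$ for which $r_j=\ell(v^j_{t_j})$ is real, and $r_j\to1$. The point $(T_j,\,v^j_{t_j}/r_j,\,\mu_j,\,r_j\varepsilon_j)$ solves (9) and tends to $(4,\phi_0,\pi/2,0)$, so it lies on our branch for large $j$. We have proved the following.

**Theorem 1.** *Assume (H), and let $\tau_0=\pi/(2a)$ and $\omega_0=a$. The equilibrium $p^*$ of (1) is asymptotically stable for $0\le\tau<\tau_0$ and loses its stability in a Hopf bifurcation at $\tau_0$. More precisely, there are $C^2$ functions $\tau(\varepsilon),\omega(\varepsilon)$ with $\tau(0)=\tau_0$ and $\omega(0)=\omega_0$ such that, for small $\varepsilon>0$, equation (1) with delay $\tau(\varepsilon)$ has a solution*

$$p_\varepsilon(t)=p^*+\varepsilon\cos(\omega(\varepsilon)t)+O(\varepsilon^2)$$

*of minimal period $2\pi/\omega(\varepsilon)$. Up to time shifts, these are the only nonconstant periodic solutions near $p^*$ with delay near $\tau_0$ and period near $4\tau_0$.*

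Up to a time shift, $\varepsilon$ is normalized as in [4].

## 3. Direction and period of the bifurcating periodic solutions

Put $\nu=\omega\tau=2\pi/T$. By (4), the function $V$ satisfies $\nu V'(s+\nu)=-\mu h(\varepsilon,V(s))$. Taking Fourier coefficients $[F]_n=\frac1{2\pi}\int_0^{2\pi}F(s)e^{-ins}ds$ gives

$$\Big(1+\frac{in\nu}{\mu}e^{in\nu}\Big)[V]_n=-\beta\varepsilon[V^2]_n-\gamma\varepsilon^2[V^3]_n+o(\varepsilon^2). \tag{11}$$

Both $\nu$ and $\mu$ equal $\pi/2+O(\varepsilon)$. By (10), the cases $n=0$ and $n=2$ therefore give

$$[V]_0=-\frac{\beta\varepsilon}2+O(\varepsilon^2),\qquad [V]_2=-\frac{\beta\varepsilon}{4(1-2i)}+O(\varepsilon^2).$$

Since $V^2=2V\cos s-\cos^2s+O(\varepsilon^2)$, it follows that

$$[V^2]_1=[V]_0+[V]_2+O(\varepsilon^2)=-\frac{11+2i}{20}\,\beta\varepsilon+O(\varepsilon^2).$$

Also $[V]_1=\frac12+O(\varepsilon)$, $[V^3]_1=\frac38+O(\varepsilon)$ and $\nu/\mu=\omega/\omega_0$. The case $n=1$ of (11) thus becomes

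$$\frac{\omega}{\omega_0}\,e^{i(\omega\tau-\pi/2)}=1+\Big(\frac34\gamma-\frac{11+2i}{10}\beta^2\Big)\varepsilon^2+o(\varepsilon^2). \tag{12}$$

The modulus of (12) gives $\omega$, and its argument gives $\omega\tau=\pi/2-\beta^2\varepsilon^2/5+o(\varepsilon^2)$. Hence

$$\omega=\omega_0+\omega_2\varepsilon^2+o(\varepsilon^2),\qquad \tau=\tau_0+\tau_2\varepsilon^2+o(\varepsilon^2), \tag{13}$$

where

$$\omega_2=a\Big(\frac34\gamma-\frac{11}{10}\beta^2\Big),\qquad \tau_2=\frac1a\Big(\frac{11\pi-4}{20}\beta^2-\frac{3\pi}8\gamma\Big). \tag{14}$$

Because $\omega$ and $\tau$ are $C^2$ functions of $\varepsilon$, (13) also implies

$$\omega'(\varepsilon)=2\omega_2\varepsilon+o(\varepsilon),\qquad \tau'(\varepsilon)=2\tau_2\varepsilon+o(\varepsilon). \tag{15}$$

## 4. Stability of the periodic solutions

In this section the derivatives of $\Phi$ are evaluated along the branch, and a prime denotes $d/d\varepsilon$. The monodromy operator $M_\varepsilon=\Phi_\phi$ tends to $M$ in norm as $\varepsilon\to0$. By (7) and the continuity of spectral projections, it has a spectral projection $\Pi_\varepsilon$ onto a plane $E_\varepsilon$, tending to the projection onto $E$ along $Q$. The rest of its spectrum stays in a disc of radius less than $1$. We show that $M_\varepsilon$ is triangular in a natural basis of $E_\varepsilon$.

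The first basis vector is $\xi=\Phi_T=\dot v_T$. Since $\dot v$ is a $T$-periodic solution of the variational equation, $M_\varepsilon\xi=\xi$. In particular $\xi\in E_\varepsilon$.

The second comes from the tangent to the branch. Undoing the amplitude scaling gives $\Phi(T,\varepsilon\phi,\mu,1)=\varepsilon\Phi(T,\phi,\mu,\varepsilon)$. So along the branch $\Phi(T,\varepsilon\phi,\mu,1)=\varepsilon\phi$, and the partial derivatives of $\Phi(\cdot,\cdot,\cdot,1)$ there are $\varepsilon\xi$, $M_\varepsilon$ and $\varepsilon\Phi_\mu$. Differentiating in $\varepsilon$, we get

$$M_\varepsilon(\varepsilon\phi)'=(\varepsilon\phi)'-\varepsilon T'\xi-\varepsilon\mu'\Phi_\mu. \tag{16}$$

Let $\zeta=\Pi_\varepsilon(\varepsilon\phi)'$. As $\varepsilon\to0$ we have $\ell(\zeta)\to1$ and $\ell(\xi)\to i\pi/2$, so $\xi,\zeta$ is a basis of $E_\varepsilon$ for small $\varepsilon$. Write $\Pi_\varepsilon\Phi_\mu=\rho\xi+\kappa\zeta$ with $\rho,\kappa$ real. Applying $\ell$ and using (8) shows that

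$$\kappa\to4\operatorname{Re}d=\frac{8\pi}{4+\pi^2}.$$

Applying $\Pi_\varepsilon$ to (16) now gives

$$M_\varepsilon\zeta=(1-\kappa\varepsilon\mu')\,\zeta-\varepsilon(T'+\rho\mu')\,\xi.$$

The two eigenvalues on $E_\varepsilon$ are therefore $1$ and

$$m=1-\kappa a\,\varepsilon\,\tau'(\varepsilon). \tag{17}$$

As in [4], define the Floquet exponent $\eta$ by $m=e^{2\pi\eta}$. By (15),

$$\eta=\eta_2\varepsilon^2+o(\varepsilon^2),\qquad \eta_2=-\frac{8a}{4+\pi^2}\,\tau_2. \tag{18}$$

If $\eta_2\neq0$, then $m\ne1$ for small $\varepsilon>0$, so the eigenvalue $1$ is simple and linearized stability applies. This proves part (2) of the next theorem. Parts (1) and (3) follow from (15).

**Theorem 2.** *Assume (H). The coefficients $\tau_2,\omega_2,\eta_2$ of the family in Theorem 1 are given by (3), (14) and (18), and the following hold for small $\varepsilon>0$.*

*(1) If $\tau_2>0$, the bifurcation is supercritical: the family contains exactly one orbit for each $\tau$ slightly above $\tau_0$, and none for $\tau\le\tau_0$. If $\tau_2<0$, it is subcritical, with the two sides exchanged.*

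*(2) The solution $p_\varepsilon$ is orbitally asymptotically stable if $\eta_2<0$ and unstable if $\eta_2>0$.*

*(3) As $\varepsilon$ grows, the period increases strictly from $4\tau_0$ if $\omega_2<0$ and decreases strictly if $\omega_2>0$.*

The condition $\tau_2>0$ is equivalent to $\gamma<\frac{22\pi-8}{15\pi}\beta^2$, in agreement with [8, Corollary 2.2].

## 5. Numerical examples

We first take the proportionally fair example of [4], with $f(p)=1/p$, $c=50$ and $k=0.01$. Here $p^*=0.02$, $a=0.5$, $\beta=-25$ and $\gamma=1250/3$, so

$$\tau_0=\pi,\qquad \tau_2=125(3\pi-2)\approx928.1,\qquad \omega_2=-187.5,\qquad \eta_2\approx-267.7.$$

The bifurcation is supercritical, the orbits are stable, and their period grows with the delay. The values $7140.5$, $-937.5$ and $-3125$ reported in [4] have the same signs, so the qualitative conclusions drawn there for this example stand. As a check, the relative excess demand $f(p)/c-1$ satisfies Wright's equation in this case, and (13) agrees with the expansion in [12, Definition 2.10], whose small parameter corresponds to $\varepsilon/(2p^*)$.

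Next let $k=c=1$ and

$$f(p)=\frac1p\,e^{-(\ln p)^3}.$$

This function is smooth, positive and strictly decreasing on $(0,\infty)$. We have $p^*=a=1$ and $g(y)=1-e^{-y-y^3}$, so $\beta=-1/2$, $\gamma=7/6$ and

$$\tau_2=-\frac{6\pi+1}{20}<0,\qquad \omega_2=\frac35>0,\qquad \eta_2>0.$$

The bifurcation is subcritical, the orbits are unstable, and their period decreases with the amplitude.

The formulas [4, Eqs. (19), (33)] do not involve $f'''$. With $f'(1)=-1$ and $f''(1)=2$ they give $\tau_2=(3\pi+2)/8$, $\omega_2=-3/4$ and $\eta_2=-5/4$. All three signs are wrong, so those formulas must be replaced by (14) and (18).

## 6. Conclusions

Under (H), the Hopf bifurcation of the fair dual model follows from the single periodicity condition (9). Solving it gives the periodic solutions, the Fourier modes $0,1,2$ of these solutions give their direction and period, and its derivative along the branch gives the critical Floquet multiplier. As in [4], the sign criteria do not cover a vanishing coefficient. Formula (17) nevertheless holds when $\tau_2=0$, and shows that a small orbit is stable wherever $\tau'(\varepsilon)>0$ and unstable wherever $\tau'(\varepsilon)<0$.
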